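# Compressing Long Delays: Approximate Safety Synthesis for Discrete-Time Linear Systems with Multiple State and Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal robust controlled invariant set of a linear system with one common input delay can be obtained from an auxiliary problem whose size is independent of the delay. We prove an approximate counterpart for every discrete-time linear system with polytopic constraints and a fixed number $k$ of state and input delays. The tolerance is an enlargement of the disturbance set by $\varepsilon$, and no stability or controllability is assumed. For delays that are constant or vary in intervals of bounded width, we construct a near-maximal invariant set from a delay-independent collection of polytopes. Constant delays can be replaced by delays of size $O(\varepsilon^{-(k-1)})$ with a change of at most $\varepsilon$ in the optimal safety margin. This exponent is optimal for plant-independent replacements. A slower rate holds under output feedback from rest. For delays that vary freely in known intervals of any width, the state-feedback margin is preserved within $\varepsilon$ by intervals with endpoints polynomial in $1/\varepsilon$, for a fixed plant. Finally, safety under arbitrarily wide delay variation is characterized exactly by one set inclusion in the original state-input space.

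## I. Introduction

Robust controlled invariant sets describe the states from which a controller can enforce constraints forever [2]. In a system with delays, these sets live in the space of histories. Each additional step of delay raises the dimension, and the standard set iteration soon becomes unusable.

Liu, Yang and Ozay [1] removed this dependence when all inputs share one constant delay and any disturbance preview is no longer than that delay. They predict the state at the time the current input takes effect. The prediction obeys a delay-free equation, and the original constraints become tightened constraints on it. The argument does not cover delayed states, actuators with different delays, or time-varying delays, the last of which is raised in [1] as a further direction. We ask whether delay-independent computation is special to the predictor or is a general feature of linear safety control.

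Several lines of work are related. Rungger and Tabuada [3] compute an invariant set that contains the maximal one for a slightly enlarged disturbance set. We adopt their notion of accuracy, but their iteration runs in the full history space. The implicit sets of [4] avoid iteration and have a weak completeness guarantee under disturbances. The effect of long preview on the projection of the maximal set is quantified in [5]. Invariant sets for delay difference equations are studied in [6]–[8]. In particular, [7] relates invariant sets in the original state space to the stability of time-varying autonomous equations. Rational relations among delays are known to affect relative controllability [9], and time shifts can reduce the number of distinct delays in a network [10]. To our knowledge, no earlier result reduces near-optimal safety synthesis for general delay systems to a problem of delay-independent size.

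We borrow three ideas. Long delays can be viewed as spatial directions [11]. Solutions on shifted windows can be combined with a small boundary loss, as in the shifting technique [12], averaging fixed horizon control [13], and local algorithms for linear programs [14]. A vector can be replaced by a small one with the same signs on short integer combinations [15].

Our contributions, for polytopic constraints and a fixed number of delays, are the following.

- For constant delays or delay intervals of bounded width, we construct a near-maximal controlled invariant set. The set iteration has delay-independent size, and the resulting implicit description is linear in the longest delay (Section III).
- We show that the safety margin depends on constant delays, up to $O(1/N)$, only through the signs of their integer combinations with coefficients at most $N$. We also prove a converse that matches within a factor $6k$ (Section IV).
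- We extend the compression of constant delays to noisy output feedback from rest, with error $O(1/\sqrt N)$ (Section V).
- We compress arbitrary delay intervals while approximately preserving the state-feedback margin. We also give an exact criterion for safety under arbitrarily wide variation (Section VI).

All comparisons are with arbitrary nonlinear causal controllers. The auxiliary problems grow quickly with $k$ and $1/\varepsilon$, and we make no claim about practical running times.

**Notation:** $|\cdot|$ is the $\infty$-norm or its induced matrix norm, and $\mathbb B$ is the unit ball. Diameters and Hausdorff distances use this norm. Minkowski sums are written $\oplus$ or $\sum$. The support function of a set $R$ is $h_R$. Polytopes are bounded, and those in the problem data are nonempty. Time intervals consist of integers. We use the cancellation law: for nonempty compact convex sets, $A\oplus E\subseteq R\oplus E$ implies $A\subseteq R$, as is seen by subtracting support functions.

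## II. Preliminaries and Problem Statement

### A. Controlled Invariant Sets and Safety Margin

Write $s(t)=(x(t),u(t))\in\mathbb R^{n+m}$ for the state-input pair, and consider

$$\Sigma_I:\quad x(t)=\sum_{j=1}^k G_j\,s(t-\delta_j(t))+w(t). \tag{1}$$

At each time, the environment chooses $w(t)$ in a polytope $W$. It also chooses each $\delta_j(t)$ in a known interval $I_j=[a_j,b_j]$, where $1\le a_j\le b_j$. The controller then measures $x(t)$ and chooses $u(t)$. It must keep $s(t)$ in a polytope $S$.

We call $b_j-a_j$ the *width* of channel $j$, and $(G_1,\dots,G_k,S,W)$ the *plant*. If every $I_j=\{\tau_j\}$, we write $\tau$ in place of $I$. The input-delay system of [1] has $k=2$ and $\tau_1=1$. A previewed disturbance can be included as an extra state that enters through a delayed term.

Fix $T\ge\max_j b_j$. A *history* is $\xi=(s(-T),\dots,s(-1))$. A set $C\subseteq S^T$ is *controlled invariant* for $(I,W)$ if, for all $\xi\in C$, $\delta\in\prod_j I_j$ and $w\in W$, there is an input $u$ such that

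$$\Big(s(-T+1),\dots,s(-1),\big(\textstyle\sum_jG_js(-\delta_j)+w,\;u\big)\Big)\in C.$$

Projecting out the latest input gives an invariant set in the usual convention, in which the input is chosen first.

The union of all controlled invariant sets is the maximal one, $C_{max}(I,W)$. We say that $\Sigma_I$ is *safe for $W$* if this set is nonempty. The histories generated by a safe causal controller form an invariant set. Hence safety means that some causal controller enforces the constraints from some initial history, and it does not depend on the choice of $T$. The *safety margin* is

$$\rho(I)=\sup\big(\{0\}\cup\{r\ge0:\ \Sigma_I\text{ is safe for }W\oplus r\mathbb B\}\big).$$

Throughout, $\Gamma$ is any positive number with

$$\Gamma\ge\big|[G_1\ \cdots\ G_k]\big|\cdot\operatorname{diam}S. \tag{2}$$

It depends on neither $W$ nor the delays.

### B. Problem Statement

**Problem 1.** Given $\varepsilon>0$, find a controlled invariant set for $(I,W)$ that contains $C_{max}(I,W\oplus\varepsilon\mathbb B)$, using a set iteration whose size is independent of the delay lengths.

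**Problem 2.** Given $\varepsilon>0$ and $I$, find intervals $I'$, bounded independently of $I$, with $|\rho(I)-\rho(I')|\le\varepsilon$.

We solve Problem 1 for bounded widths and Problem 2 for all widths.

## III. Frames and the Auxiliary Problem

We solve a finite safety problem on a sparse set of time instants that is nearly invariant under every delay. We then run all time shifts of its solution in parallel and average them. Convexity keeps the average safe. Near-invariance makes the average almost obey (1), and the remaining error is absorbed by the enlarged disturbance set.

An *$\eta$-frame* is a probability mass function $\mu$ on $\mathbb Z$, with finite support $Q=\{q_1<\dots<q_M\}$, such that

$$\tfrac12\sum_{q\in\mathbb Z}|\mu(q)-\mu(q-\delta)|\le\eta\qquad\text{for all }\delta\in\textstyle\bigcup_j I_j. \tag{3}$$

Suppose all widths are at most $D$, and let $N\ge1$ be an integer. The *box frame* is the law of

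$$\nu_0+\nu_1a_1+\dots+\nu_ka_k, \tag{4}$$

where the $\nu_j$ are independent, $\nu_0$ is uniform on $[0,ND]$, and the others are uniform on $[0,N-1]$. A shift by $a_j$ changes this law by at most $1/N$ in total variation. So does a shift by at most $D$. The box frame is therefore a $2/N$-frame, and a $1/N$-frame when $D=0$. However long the delays are,

$$M\le(ND+1)N^k.$$

Given a frame and polytopes $K\subseteq S$ and $W'$, we define the *auxiliary problem* as follows. Until Section VI, only $K=S$ is needed. Put $V_M=K^M$. For $i=M,\dots,1$, let $V_{i-1}$ consist of the sequences $v=(v(q_1),\dots,v(q_{i-1}))\in K^{i-1}$ with the following property. For every $\delta\in\prod_jI_j$ and $w\in W'$, there are $(x,u)$ and $z_1,\dots,z_k\in S$ such that

$$\begin{gathered}(v,(x,u))\in V_i,\qquad x=\sum_jG_jz_j+w,\\ z_j=v(q_i-\delta_j)\quad\text{whenever }q_i-\delta_j\in Q.\end{gathered} \tag{5}$$

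Thus the controller may choose any delayed value that falls outside $Q$.

By convexity, only the vertices of $W'$ need checking. Each $V_i$ is therefore a possibly empty polytope, obtained by finitely many projections and intersections. The problem is *solvable* if $V_0$ contains the empty sequence. In that case every $V_i$ is nonempty.

The sets $V_i$ depend on the delays only through the *pattern* of the frame. The pattern consists of $M$, the widths, and the list of relations $q_i-(a_j+d)=q_{i'}$ that hold with $0\le d\le b_j-a_j$.

Copy $\alpha\in\mathbb Z$ of the auxiliary problem occupies the times $\alpha+Q$. Before time $0$, it has made $i(\alpha)=\#\{q\in Q:\alpha+q<0\}$ moves. Let $C_{ext}$ be the set of histories for which there exist $v_\alpha\in V_{i(\alpha)}$, $\alpha\in\mathbb Z$, with

$$s(t)=\sum_{q\in Q}\mu(q)\,v_{t-q}(q),\qquad -T\le t\le-1. \tag{6}$$

**Theorem 1.** *Let $\mu$ be an $\eta$-frame and $W'=W\oplus\eta\Gamma\mathbb B$.*

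*(a) $C_{ext}$ is contained in $K^T$ and is controlled invariant for $(I,W)$. It is nonempty if and only if the auxiliary problem is solvable.*

*(b) If $K=S$, then $C_{max}(I,W')\subseteq C_{ext}\subseteq C_{max}(I,W)$.*

*Proof.* (a) Convexity gives $C_{ext}\subseteq K^T$. Since $i(\alpha)=0$ for large $\alpha$, nonemptiness requires solvability. Conversely, if the problem is solvable, any choice of the $v_\alpha$ defines a history by (6).

For invariance, fix $\xi\in C_{ext}$, its sequences $v_\alpha$, and $\delta$. Put $c=\sum_jG_js(-\delta_j)$. The copies that move at time $0$ are $\alpha=-q$ with $q\in Q$. For $q=q_i$ we have $v_{-q}\in V_{i-1}$. Define the polytopes

$$R_q=\{x:\exists u,\ (v_{-q},(x,u))\in V_i\},\qquad R=\sum_{q\in Q}\mu(q)R_q.$$

Let $w\in W'$. Applying (5) to each moving copy gives $x_q\in R_q$ and $z_{j,q}\in S$. For $q\notin Q$ with $q-\delta_j\in Q$, also set $z_{j,q}=v_{-q}(q-\delta_j)$. Then (6) reads

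$$s(-\delta_j)=\sum_q\mu(q-\delta_j)z_{j,q}.$$

Consequently,

$$\sum_q\mu(q)x_q-c-w=\sum_jG_j\sum_q\big(\mu(q)-\mu(q-\delta_j)\big)z_{j,q}.$$

In each inner sum, the positive and negative coefficients have equal total mass, which is at most $\eta$. Each inner sum therefore has norm at most $\eta\operatorname{diam}S$, and the right side has norm at most $\eta\Gamma$. Hence

$$c+W\oplus\eta\Gamma\mathbb B\subseteq R\oplus\eta\Gamma\mathbb B.$$

Cancellation gives $c+W\subseteq R$.

Every possible next state can thus be written as $\sum_q\mu(q)x_q$ with $x_q\in R_q$. Choose corresponding inputs $u_q$, apply $u=\sum_q\mu(q)u_q$, and append $(x_q,u_q)$ to $v_{-q}$. Leave the other copies unchanged, and rename each copy $\alpha$ as $\alpha-1$. The resulting sequences show that the next history is in $C_{ext}$.

(b) The second inclusion follows from (a). For the first, we prove the following claim. If $(s(t))_{t<t_0}$ is a sequence in $S$ whose last $T$ entries lie in $C_{max}(I,W')$, then its restriction to $Q\cap(-\infty,t_0)$ lies in the corresponding $V_i$.

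The claim is immediate for $t_0>q_M$, and we proceed by downward induction. If $t_0\notin Q$, extend the sequence by any step that stays in $C_{max}(I,W')$. The restriction does not change. If $t_0=q_i$, such a step exists for each $(\delta,w)$. It satisfies (5) with $z_j=s(t_0-\delta_j)$. This proves the claim.

Now extend $\xi\in C_{max}(I,W')$ arbitrarily into the past within $S$, and set $v_\alpha(q)=s(\alpha+q)$. The claim, applied to time shifts, gives $v_\alpha\in V_{i(\alpha)}$. Equation (6) holds because $v_{t-q}(q)=s(t)$ for every $q$. ∎

**Corollary 1.** *Fix the plant, a bound $D$ on the widths, and $\varepsilon>0$. The box frame with $N=\lceil2\Gamma/\varepsilon\rceil$, together with $K=S$ and $W'=W\oplus\varepsilon\mathbb B$, solves Problem 1. The set $C_{ext}$ is the projection of a polytope with $O(T)$ variables and constraints. If $\Sigma_I$ is safe for $W\oplus r\mathbb B$ with $r\ge\varepsilon$, the Hausdorff distance between $C_{ext}$ and $C_{max}(I,W)$ is at most $(\varepsilon/r)\operatorname{diam}S$.*

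*Proof.* Apply Theorem 1 with $\eta=\varepsilon/\Gamma$. Only finitely many patterns occur as the delays range over all values, so the descriptions of the $V_i$ are uniformly bounded. At most $MT$ copies appear in (6). The others can be dropped once solvability is checked.

For the last statement, put $\lambda=\varepsilon/r$. By convexity, the set

$$(1-\lambda)C_{max}(I,W)\oplus\lambda C_{max}(I,W\oplus r\mathbb B)$$

is controlled invariant for $(I,W\oplus\varepsilon\mathbb B)$. It therefore lies in $C_{ext}$, which gives the bound. ∎

The proof of Theorem 1 also gives a controller. After initialization, it stores the sequences $v_\alpha$ and decomposes each measured state among the $M$ moving copies. This takes one linear program of delay-independent size per step. The realized delays need not be measured.

## IV. Compression of Constant Delays

For positive integer vectors $\tau,\tau'$, write $\tau\equiv_N\tau'$ if

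$$\operatorname{sign}\langle\nu,\tau\rangle=\operatorname{sign}\langle\nu,\tau'\rangle\qquad\text{for all }\nu\in\mathbb Z^k\text{ with }|\nu|\le N.$$

In that case, take the box frames of $\tau$ and $\tau'$ with $D=0$, and call their supports $Q$ and $Q'$. The map

$$q=\langle\nu,\tau\rangle\ \longmapsto\ q'=\langle\nu,\tau'\rangle,\qquad\nu\in[0,N-1]^k, \tag{7}$$

is a well-defined increasing bijection from $Q$ to $Q'$. For $p,q\in Q$, we have $q-\tau_j=p$ if and only if $q'-\tau'_j=p'$. So the two frames have the same pattern.

Every equivalence class has a short member. This is a version of the sign-preserving reduction in [15]. We include a proof because we will need unit delays to remain equal to one.

**Lemma 1.** *For every $\tau$ and $N$ there is $\tau'\equiv_N\tau$ with $1\le\tau'_j\le\min\{\tau_j,\ k!\,N^{k-1}\}$ for all $j$.*

*Proof.* Consider the cone of all $z$ such that $\langle\nu,z\rangle\ge0$ for every integer $\nu$ with $|\nu|\le N$ and $\langle\nu,\tau\rangle\ge0$. It contains $\tau$ and lies in the nonnegative orthant. By Cramer's rule, its extreme rays have integer generators with entries at most $(k-1)!\,N^{k-1}$. By Carathéodory's theorem, $\tau=\sum_i\lambda_ig_i$ for at most $k$ such generators, with all $\lambda_i>0$.

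Set $\tau'=\sum_i(\lambda_i-\lceil\lambda_i\rceil+1)g_i$. This is an integer vector. Its coefficients lie in $(0,1]$ and do not exceed the $\lambda_i$, which gives the upper bounds.

If $|\nu|\le N$ and $\langle\nu,\tau\rangle\ge0$, then every $\langle\nu,g_i\rangle\ge0$. Each of $\langle\nu,\tau\rangle$ and $\langle\nu,\tau'\rangle$ vanishes exactly when all these numbers vanish. Hence all signs agree, and in particular $\tau'$ is positive. ∎

Once the $(2N+1)^k$ signs are computed, a short representative can be found by a search of size independent of $\tau$.

**Theorem 2.** *Consider constant delays.*

*(a) If $\tau\equiv_N\tau'$ and $\Sigma_\tau$ is safe for $W\oplus(\Gamma/N)\mathbb B$, then $\Sigma_{\tau'}$ is safe for $W$. Hence, for every plant,*
$$\tau\equiv_N\tau'\quad\Longrightarrow\quad|\rho(\tau)-\rho(\tau')|\le\Gamma/N.$$

*(b) If $\tau\not\equiv_N\tau'$, there is a plant with at most $kN+1$ states and $\Gamma=2$ for which*
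$$|\rho(\tau)-\rho(\tau')|\ge\Gamma/(6kN).$$

*Proof.* (a) By Theorem 1(b), the auxiliary problem for $\tau$ is solvable. It is also the auxiliary problem for $\tau'$, so Theorem 1(a) applies. To obtain the bound on margins, replace $W$ by $W\oplus r\mathbb B$ and use symmetry.

(b) After exchanging $\tau$ and $\tau'$ or negating $\nu$ if necessary, there is $|\nu|\le N$ with $\langle\nu,\tau\rangle\ge0>\langle\nu,\tau'\rangle$. Write $\nu=\nu^+-\nu^-$ in terms of its positive and negative parts. Both are nonzero. Let $\ell^\pm=\|\nu^\pm\|_1$.

The plant consists of two scalar chains, $p_0,\dots,p_{\ell^+}$ and $c_0,\dots,c_{\ell^-}$. The state $p_0(t)$ equals a disturbance in $[-2/3,2/3]$, and $c_0=u$. Every other coordinate is a state that copies its predecessor through one channel, with no disturbance under $W$. Channel $j$ is used $\nu_j^+$ times in the first chain and $\nu_j^-$ times in the second. Let $S$ be the cube $\mathbb B$ intersected with $|p_{\ell^+}-c_{\ell^-}|\le1/3$. Then (2) holds with equality for $\Gamma=2$.

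Under $\tau$, start at rest and use the causal rule $u(t)=p_0(t-\langle\nu,\tau\rangle)$. Enlarge $W$ by $r=1/(3\|\nu\|_1)$. Both chain ends equal $p_0(t-\langle\nu^+,\tau\rangle)$ up to errors totalling at most $\|\nu\|_1r=1/3$. Every coordinate is bounded by $2/3+\|\nu\|_1r=1$. Thus $\rho(\tau)\ge1/(3kN)$.

Under $\tau'$ and $W$, the chain ends at large times are $p_0(t-\langle\nu^+,\tau'\rangle)$ and $u(t-\langle\nu^-,\tau'\rangle)$. The input is chosen strictly before the disturbance it must match. The environment can force a difference of at least $2/3$, so $\rho(\tau')=0$. ∎

**Corollary 2.** *Every $\tau$ can be replaced by a vector $\tau'$ with entries at most $k!\,N^{k-1}$ so that the margin of every plant changes by at most $\Gamma/N$. For $k\ge2$, there is a $\tau$ for which every replacement with entries at most $N^{k-1}/k$ changes the margin of some plant by at least $\Gamma/(6kN)$.*

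*Proof.* The first statement combines Lemma 1 and Theorem 2(a). For the second, take $\tau_j=(N+1)^{j-1}$. The $(N+1)^k$ numbers $\langle\nu,\tau\rangle$ with $\nu\in[0,N]^k$ are distinct. The numbers $\langle\nu,\tau'\rangle$ lie in $[0,N^k]$, so two of them coincide. Hence $\tau\not\equiv_N\tau'$, and Theorem 2(b) applies. ∎

## V. Extension to Output Feedback

Suppose now that the controller measures only

$$y(t)=Fx(t)+d(t),$$

where the noise $d(t)$ lies in a polytope $Y$. Assume that $S$, $W$ and $Y$ contain the origin, and that $s(t)=0$ for $t<0$. We call $\Sigma_\tau$ *output-safe for $(W,Y)$* if some causal map from $y$ to $u$ keeps $s(t)\in S$ for all disturbances and noises.

The state can no longer be divided among the copies, because it is unknown. Instead, each copy receives a slowly tapered version of the measurement.

**Theorem 3.** *Under these assumptions, let $\beta$ bound the norms of the points of $W$ and $Y$. Let $L\ge4k$ be an integer, let $\tau\equiv_{L^2}\tau'$, and put $\varepsilon=(8\Gamma+4k\beta)/L$. If $\Sigma_\tau$ is output-safe for $(W\oplus\varepsilon\mathbb B,\,Y\oplus\varepsilon\mathbb B)$, then $\Sigma_{\tau'}$ is output-safe for $(W,Y)$.*

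*Proof.* Use the box frame of $\tau$ with $N=L^2$, and the map (7).

*The taper.* Let $Q^\circ=\{\langle\nu,\tau\rangle:\nu\in[L,N-1-L]^k\}$. Then $\mu(Q^\circ)\ge1-2k/L\ge1/2$. Let $\operatorname{dist}(q)$ be the least number of steps $\pm\tau_j$ from $q\in\mathbb Z$ to $Q^\circ$, or $\infty$ if there is no such path. Let $\psi(q)$ be proportional to $\max\{0,1-\operatorname{dist}(q)/L\}$, normalized by $\sum_q\mu(q)\psi(q)=1$. Then

$$0\le\psi\le1+4k/L\le2,\qquad|\psi(q)-\psi(q-\tau_j)|\le2/L. \tag{8}$$

Every point with $\operatorname{dist}(q)\le L$ lies in $Q$. Hence $\psi(q)=\psi(q-\tau_j)=0$ for $q\notin Q$.

For a signal $f$ of the actual system $\Sigma_{\tau'}$, put $f_\alpha(q)=\psi(q)f(\alpha+q')$ for $q\in Q$, and $f_\alpha(q)=0$ otherwise.

*The controller.* Copy $\alpha$ runs the given controller for $\Sigma_\tau$ on its own clock $q\in\mathbb Z$. It starts at the first $q\in Q$ with $\alpha+q'\ge0$. Its signals are zero before that time, and identically zero if there is no such $q$. It maintains $e^\alpha=(e_x^\alpha,e_u^\alpha)$ by

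$$e_x^\alpha(q)=\sum_jG_je^\alpha(q-\tau_j)+r(\alpha+q'),\qquad e_u^\alpha=u^\alpha-u_\alpha.$$

The term $r$ is omitted for $q\notin Q$. The signal $u^\alpha$ is the response of the given controller to the measurement $Fe_x^\alpha+y_\alpha$.

At actual time $t\ge0$, advance each copy $t-q'$, $q\in Q$, to clock time $q$. Choose $r(t)$ so that $\sum_q\mu(q)e_x^{t-q'}(q)=0$, and apply

$$u(t)=\sum_q\mu(q)u^{t-q'}(q).$$

This rule is causal because (7) is increasing. Define $s^\alpha=e^\alpha+s_\alpha$. By construction, for all $t\in\mathbb Z$,

$$\sum_q\mu(q)e^{t-q'}(q)=0,\qquad s(t)=\sum_q\mu(q)s^{t-q'}(q). \tag{9}$$

*Safety.* Substitution shows that $s^\alpha$ is a closed-loop trajectory of $\Sigma_\tau$ from rest, with noise $d_\alpha$. Its disturbance vanishes outside $Q$. At $q\in Q$, with $t=\alpha+q'$, the disturbance is

$$r(t)+\psi(q)w(t)+\sum_j\big(\psi(q)-\psi(q-\tau_j)\big)G_js(t-\tau'_j). \tag{10}$$

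By (8), the noise lies in $Y\oplus\varepsilon\mathbb B$. The vector (10) lies in $W\oplus\varepsilon\mathbb B$ provided that $|r(t)|\le6\Gamma/N$ and the actual trajectory is in $S$ before time $t$.

We prove $|r(t)|\le6\Gamma/N$ and $s(t)\in S$ by induction on $t$. By the induction hypothesis, every copy value that precedes the moves at time $t$ satisfies $s^\alpha(p)\in S$. For these values, $|e^\alpha(p)|\le3\operatorname{diam}S$. Now

$$r(t)=-\sum_jG_j\sum_q\mu(q)e^{t-q'}(q-\tau_j).$$

From the $j$th inner sum subtract $\sum_p\mu(p)e^{t-\tau'_j-p'}(p)$, which is zero by (9). Whenever $q$ and $p=q-\tau_j$ both lie in $Q$, the two sums contain the same vector. After combining these terms, the coefficients have total absolute value at most $2/N$ by (3). Hence $|r(t)|\le6\Gamma/N$.

The copies moving at time $t$ therefore remain in $S$. By (9), so does $s(t)$. ∎

By Lemma 1 and symmetry, output-feedback synthesis reduces, within the tolerance $\varepsilon$, to delays of size $O(\varepsilon^{-2(k-1)})$.

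## VI. Extension to Delays with Large Variation

We return to state feedback. The box frame grows with the widths, so wide intervals need a different argument.

Let $J$ be a set of channels. If the controller keeps $s(t)$ in a set $K$, the terms of these channels can be treated as disturbances. Define the *reduced system* by deleting the channels in $J$ and using the disturbance set

$$W_K=W\oplus\sum_{j\in J}G_jK.$$

Any subset of $K^T$ that is controlled invariant for the reduced system is controlled invariant for $(I,W)$.

This Razumikhin-type relaxation discards the controller's knowledge of which values are currently stored in the wide channels. We show that the loss is small, even against controllers that use the whole history.

For $0<\varepsilon\le\Gamma$, set

$$N=\Big\lceil\frac{4\Gamma}{\varepsilon}\Big\rceil,\qquad\gamma=\frac{\varepsilon}{4k\Gamma},\qquad c=\Big\lceil\frac{25k(3/\gamma)^n}{\gamma^2}\Big\rceil,$$

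and define

$$\Theta(D)=2c\big((ND+1)N^k\big)^2.$$

**Proposition 1.** *Suppose the channels in $J$ have width at least $\Theta(D)$, and the others have width at most $D$. Take the box frame of the channels outside $J$. If $\Sigma_I$ is safe for $W\oplus\varepsilon\mathbb B$, there is a polytope $K\subseteq S$ for which the auxiliary problem of the reduced system is solvable with $W'=W_K\oplus(\varepsilon/2)\mathbb B$.*

*Proof.* The frame is an $\varepsilon/(2\Gamma)$-frame. If $J=\emptyset$, apply Theorem 1(b). Assume from now on that $J\ne\emptyset$. Let $\Lambda$ be a $\gamma$-net, in the $1$-norm, of the sphere $\{e\in\mathbb R^n:\|e\|_1=1\}$, with $\#\Lambda\le(3/\gamma)^n$.

*Step 1: policies and tests.* A *label* consists of a vertex $w$ of $W\oplus\varepsilon\mathbb B$, delays $\delta_j\in I_j$ for $j\notin J$, and a direction $e\in\Lambda$. A *scenario* $\omega$ assigns a label to each $q\in Q$.

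A *policy* assigns points $s(q,\omega),z_1(q,\omega),\dots,z_k(q,\omega)\in S$ that depend only on the labels up to $q$. With $w$ and $\delta_j$ taken from the label at $q$, these points must satisfy

$$x(q,\omega)=\sum_{j=1}^kG_jz_j(q,\omega)+w,$$

and $z_j(q,\omega)=s(q-\delta_j,\omega)$ whenever $j\notin J$ and $q-\delta_j\in Q$. The policies form a polytope.

A *test* is a tuple $\theta=(j,q^+,\omega^+,q^-,\omega^-)$ with $j\in J$. Its *type* is $\kappa=(j,e)$, where $e$ is the direction in the label $\omega^-(q^-)$. Put

$$f_\kappa(s)=\langle e,G_js\rangle-\min_{z\in S}\langle e,G_jz\rangle.$$

This function takes values in $[0,\Gamma]$ on $S$. The score of a policy $\pi$ on the test is

$$\Phi_\theta(\pi)=f_\kappa\big(s(q^+,\omega^+)\big)-f_\kappa\big(z_j(q^-,\omega^-)\big).$$

We claim that some policy satisfies

$$\Phi_\theta(\pi)\le\gamma\Gamma\qquad\text{for all tests }\theta. \tag{11}$$

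The scores are linear in $\pi$. By the minimax theorem, it suffices to find, for each distribution $\lambda$ on tests, a policy with mean score at most $\gamma\Gamma$. By continuity, we may assume that $\lambda$ has full support.

*Step 2: a random environment.* Let $P=M^2$. Choose *anchors* $t_i\in[(i-1)P,iP)$, for $1\le i\le H$, so that the sets $t_i+Q$ are disjoint. This can be done greedily. There are at most $M(M-1)/2$ positive differences of elements of $Q$. Each excludes at most two candidates, because an interval of length $P$ contains at most two earlier anchors.

Fix a safe initial history and a deterministic safe controller for $W\oplus\varepsilon\mathbb B$. Independently for each $i$, draw a test $\theta_i\sim\lambda$ and an independent fair sign $\sigma_i$. Let $\omega_i$ be the scenario $\omega^{\sigma_i}$ of $\theta_i$.

At time $t=t_i+q$, the environment takes $w$ and the delays outside $J$ from the label $\omega_i(q)$. For $j\in J$, it takes the smallest $\delta_j\in I_j$ that maximizes $\langle e,G_js(t-\delta_j)\rangle$, where $e$ is the direction of that label. At all other times it makes a fixed admissible move.

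Define $\pi_i$ at $(q,\omega)$ by the conditional expectations of $s(t)$ and $s(t-\delta_j(t))$, at $t=t_i+q$, given $\omega_i=\omega$. The other scenarios are independent of $\omega_i$. The trajectory up to time $t$ uses only the labels of $\omega_i$ up to $q$. Hence $\pi_i$ is causal. Expectation preserves the remaining constraints, so $\pi_i$ is a policy.

Let $\kappa_i$ be the type of $\theta_i$. With $j$ and $q^\pm$ taken from $\theta_i$, put

$$Z_i=\begin{cases}f_{\kappa_i}\big(s(t_i+q^+)\big),&\sigma_i=+1,\\[2pt]-f_{\kappa_i}\big(s(t-\delta_j(t))\big)\ \text{ at }t=t_i+q^-,&\sigma_i=-1.\end{cases}$$

Conditioning on $(\theta_i,\sigma_i)$ gives $2\,\mathbb EZ_i=\sum_\theta\lambda(\theta)\Phi_\theta(\pi_i)$. The policy $\bar\pi=H^{-1}\sum_i\pi_i$ therefore has mean score $(2/H)\sum_i\mathbb EZ_i$.

*Step 3: cancellation within blocks.* Divide time into blocks $B_l=[lcP,(l+1)cP)$. Extend the trajectory into the past within $S$, and put

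$$m_{\kappa,l}=\max_{t\in B_l}f_\kappa(s(t)).$$

If $\sigma_i=+1$, let $l_i=\lfloor(t_i+q^+)/(cP)\rfloor$. If $\sigma_i=-1$, let $l_i=\lceil(t_i+q^--b_j)/(cP)\rceil$. In the second case, $B_{l_i}\subseteq t_i+q^--I_j$, since the width is at least $2cP$. By the maximizing choice of delay, $Z_i\le\sigma_im_{\kappa_i,l_i}$ in both cases. Consequently,

$$\sum_iZ_i\le\Gamma\sum_{\kappa,l}|X_{\kappa,l}|,\qquad X_{\kappa,l}=\sum_i\sigma_i\mathbf 1[\kappa_i=\kappa,\ l_i=l].$$

The variable $X_{\kappa,l}$ is a sum of independent terms and does not depend on the controller.

For a fixed test, sign and $l$, the condition $l_i=l$ says that $t_i$ lies in a certain interval of length $cP$. Such an interval contains at most $c+1$ anchors. It contains at least $c-1$ anchors if it lies in $[0,HP)$.

At most $H/c+O(1)$ values of $l$ can occur, where $O(1)$ is independent of $H$. For all but $O(1)$ of them, all the corresponding intervals lie in $[0,HP)$. For these $l$, writing $\lambda_\kappa$ for the probability of type $\kappa$,

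$$|\mathbb EX_{\kappa,l}|\le\lambda_\kappa,\qquad\operatorname{Var}X_{\kappa,l}\le(c+1)\lambda_\kappa.$$

There are at most $k\,\#\Lambda$ types, so the Cauchy–Schwarz inequality gives

$$\sum_\kappa\mathbb E|X_{\kappa,l}|\le1+\sqrt{(c+1)k\,\#\Lambda}.$$

Each exceptional $l$ contributes at most $c+1$. The mean score of $\bar\pi$ is thus at most

$$2(1+\sqrt2)\,\Gamma\sqrt{k\,\#\Lambda/c}+O(1/H).$$

Since $2(1+\sqrt2)<5$, this is at most $\gamma\Gamma$ for large $H$. This proves (11).

*Step 4: the set $K$.* Take a policy satisfying (11), and let $K$ be the convex hull of all its points $s(q,\omega)$. We show by downward induction that $(s(q_1,\omega),\dots,s(q_i,\omega))\in V_i$ for every $\omega$. This is clear for $i=M$.

Assume it for $i$. Fix $\omega$, its prefix $v$ of length $i-1$, and delays $\delta_j$ for $j\notin J$. Let $R$ be the polytope of disturbances $w$ for which (5), written for the reduced system, has a solution. We must show $W'\subseteq R$.

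Given $\|e\|_1=1$, choose $\tilde e\in\Lambda$ within $\gamma$ of $e$. Choose a vertex $w$ of $W\oplus\varepsilon\mathbb B$ that maximizes $\langle e,\cdot\rangle$. Change the label of $\omega$ at $q_i$ to $(w,\delta,\tilde e)$, which leaves $v$ unchanged. By the induction hypothesis, the policy's response satisfies

$$w+\sum_{j\in J}G_jz_j\in R.$$

For $s\in K$ and $j\in J$, (11) gives $\langle\tilde e,G_j(s-z_j)\rangle\le\gamma\Gamma$. Hence $\langle e,G_j(s-z_j)\rangle\le2\gamma\Gamma$. It follows that

$$h_R(e)\ge h_W(e)+\varepsilon+\sum_{j\in J}h_{G_jK}(e)-2k\gamma\Gamma=h_{W'}(e).$$

So $W'\subseteq R$ and $v\in V_{i-1}$. At $i=1$ we obtain solvability. ∎

Channels of intermediate width are handled by finding a gap among the widths.

**Theorem 4.** *There is a constant $C(n,k)$ with the following property. For $0<\varepsilon\le\Gamma$ and arbitrary delay intervals $I$, there are intervals $I'$ with endpoints at most $(2\Gamma/\varepsilon)^{C(n,k)}$ such that, if either of $\Sigma_I$ and $\Sigma_{I'}$ is safe for $W\oplus\varepsilon\mathbb B$, the other is safe for $W$. The intervals $I'$ depend only on $I$, $n$ and $\Gamma/\varepsilon$, and*
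$$|\rho(I)-\rho(I')|\le\varepsilon.$$

*Proof.* Put $D_0=0$ and $D_{i+1}=\Theta(D_i)$. There are only $k$ widths, so for some $0\le i\le k$ none lies strictly between $D_i$ and $D_{i+1}$. Let $D=D_i$, and let $J$ contain the channels of width at least $D_{i+1}$.

For $j\in J$, set $I'_j=[1,1+D_{i+1}]$. Apply Lemma 1 to the vector $(1,(a_j)_{j\notin J})$ with parameter $(N+1)D+N$. The result has the form $(1,(a'_j)_{j\notin J})$. For $j\notin J$, set $I'_j=[a'_j,\ a'_j+b_j-a_j]$.

The order of the points (4), and all relations in their pattern, are decided by integer combinations whose signs are preserved. So the two reduced systems have the same auxiliary problems.

If either system is safe for $W\oplus\varepsilon\mathbb B$, Proposition 1 makes the common auxiliary problem solvable for some $K$. Theorem 1(a) then gives a nonempty invariant subset of $K^T$ for the other reduced system, where $T$ is the history length of that system before reduction. This set is also invariant for the unreduced system with disturbance set $W$.

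The construction does not depend on $W$, which gives the bound on margins. For fixed $n$ and $k$, the numbers $N$, $c$ and $D_{k+1}$ are polynomially bounded in $2\Gamma/\varepsilon$. So are the endpoints. ∎

The proof is constructive. A policy satisfying (11) is found by a linear program of delay-independent size. It yields $K$, and the controller of Section III then applies.

As the widths grow, the approximation becomes an exact statement. Condition (12) below is the controlled, disturbed form of the $\mathcal D$-invariance studied in [6], [7].

**Theorem 5.** *Let $k\ge2$ and $I_1=\{1\}$. The following are equivalent.*

1. *$\Sigma_I$ is safe for $W$ for all intervals $I_2,\dots,I_k$.*
2. *$\Sigma_I$ is safe for $W$ along some sequence of choices of $I$ in which the widths of $I_2,\dots,I_k$ all tend to infinity. The controller and the initial history may depend on $I$.*
3. *There is a nonempty compact convex set $K\subseteq S$ with*
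$$G_1K\oplus\dots\oplus G_kK\oplus W\subseteq\operatorname{proj}_xK. \tag{12}$$

*Proof.* If (12) holds, then $K^T$ is controlled invariant for every $I$. So 3 implies 1, and 1 clearly implies 2.

Assume 2, and fix $\varepsilon>0$. Form a new plant with state $\tilde x$ and input $s=(x,u)$:

$$\tilde x(t)=\sum_jG_js(t-\delta_j(t))+\tilde w(t),\qquad\tilde S=\{(\tilde x,s):s\in S,\ |\tilde x-x|\le\varepsilon\}.$$

This plant is safe for $W\oplus\varepsilon\mathbb B$ whenever the original is safe for $W$. Indeed, the histories in $\tilde S^T$ whose $s$-part lies in $C_{max}(I,W)$ form an invariant set.

For sufficiently large widths, apply Proposition 1 to the new plant, with $J=\{2,\dots,k\}$, $D=0$ and a valid constant $\tilde\Gamma\ge\varepsilon$. It gives a polytope $\tilde K$. The reduced system has only the unit delay. Theorem 1(a) with $T=1$ therefore gives a nonempty polytope $\tilde C\subseteq\tilde K$ that is invariant for the reduced system. Its projection $K_\varepsilon\subseteq S$ onto $s$ satisfies

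$$\sum_jG_jK_\varepsilon\oplus W\subseteq\operatorname{proj}_{\tilde x}\tilde C\subseteq\operatorname{proj}_xK_\varepsilon\oplus\varepsilon\mathbb B.$$

By Blaschke's selection theorem, the sets $K_\varepsilon$ converge in Hausdorff distance along some sequence $\varepsilon\to0$. The limit is nonempty, compact and convex, and it satisfies (12). ∎

## VII. Examples

### A. Delayed Integrator

Consider $x(t)=x(t-1)+u(t-\tau)+w(t)$ with $|x|\le1$, $|u|\le1$ and $W=\{0\}$. Here $\Gamma=4$. Under disturbances of size $r$, the last $\tau$ disturbances cannot be compensated, so safety requires $\tau r\le1$. The rule $u(t)=-w(t)$, where $w(t)$ is recovered from $x(t)$, attains this bound. The margin is therefore $1/\tau$.

All vectors $(1,\tau)$ with $\tau>N$ are $N$-equivalent. Their margins differ by amounts approaching $1/(N+1)$. Thus the rate in Theorem 2(a) cannot be improved even for one fixed scalar plant.

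### B. A Nonconvex Safe Set

Let $x_1(t)=u(t-1)$ and $x_2(t)=u(t-\tau)$, with $W=\{0\}$. Require $u\in\{-1,1\}$ and $|x_i+u|\le1/2$ for $i=1,2$. The input must alternate in sign, and it must also satisfy $u(t)=-u(t-\tau)$. The margin is $1/2$ for odd $\tau$, while the system is unsafe for even $\tau$. So Theorem 2(a) fails without convexity.

### C. Constant Versus Varying Delay

Let $x_1(t)=w(t)\in[-2/3,2/3]$, $x_2(t)=x_1(t-\delta(t))$ and $x_3(t)=u(t-1)$. Bound all coordinates by $1$, and require $|x_2-x_3|\le1/3$.

For any constant delay $\tau$, the rule $u(t)=x_1(t+1-\tau)$ is safe. If the delay interval has positive width, the environment can choose between the stored values $2/3$ and $-2/3$ after the input is committed, so the system is unsafe. Hence (12) is not necessary for safety under all constant delays. The constructions of Sections III and VI treat different phenomena.

## VIII. Conclusions

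For linear systems with polytopic constraints and a fixed number of delays, the optimal state-feedback safety margin is determined to any fixed accuracy by a system with bounded delays. Constant delays matter only through the signs of short integer combinations. Sufficiently wide time-varying delays act as disturbances drawn from one convex set. When the widths are bounded, the construction also gives a near-maximal invariant set.

Several questions remain open. For unbounded widths, we obtain an invariant set and a near-optimal margin, but not a near-maximal set of initial histories. We do not know whether the output-feedback rate is optimal. Our environment may change the delays at every step, so the optimality statements do not cover unknown constant delays or protocols that preserve packet order.
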